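# Fréchet Means of Persistence Diagrams without Flatness: A 3/5 Law at the Diagonal and Parametric Rates Away from It

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Fréchet means of persistence diagrams are known to converge at the parametric rate for finite populations with a flat grouping, a condition that forbids points near the diagonal. In this paper, we study what happens when such points are present. We consider random diagrams with boundedly many points in a bounded region, whose expected diagram has a bounded density. If this density is bounded below along a piece of the diagonal, we prove that every Fréchet mean is infinite: it has of order $\tau^{-3/5}$ points farther than $\tau$ from the diagonal, even if each random diagram has a single point. We then prove that almost every population, in a sense modeled on prevalence, has a unique mean. For these populations the empirical mean of $B$ diagrams, truncated after averaging, has mean squared error $O(1/B)$ and satisfies a central limit theorem. Without truncation it converges at a polynomial rate, but not at the parametric one. Finally, for Vietoris–Rips diagrams of samples from smooth densities, we show that the squared error is at least of order $B^{-7/10}$.

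**Keywords:** Central limit theorem; Fréchet means; persistent homology; prevalence.

## 1 Introduction

The Fréchet mean summarizes a population of persistence diagrams by another persistence diagram. To use it for inference, one needs to know whether the population mean is unique, how fast the empirical mean approaches it, and how the error is distributed. Diagrams computed from data typically have points close to the diagonal and no clean division into clusters. This paper addresses the three questions for such diagrams. The answers differ sharply according to whether one looks at the whole mean or only at its points away from the diagonal.

**Related Work.** Fréchet means of persistence diagrams were introduced by Mileyko et al. (2011). Turner et al. (2014) derived first-order conditions, proved a law of large numbers for finitely supported populations, and raised the question of generic uniqueness. Turner (2020) proved generic uniqueness for finite sets of finite diagrams. Divol and Lacombe (2021) treat existence and consistency through optimal partial transport.

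Our starting point is the work of Cao and Monod (2022a). They show that a finite set of diagrams with a *flat grouping* has a unique mean, which is estimated from $B$ samples with mean squared error at most $\sigma^2/B$, where $\sigma^2$ is the variance. Flatness requires small clusters, each containing one point of every diagram, that lie far from each other and from the diagonal. To obtain flatness in the subsampling scheme of Cao and Monod (2022b), they truncate the diagrams before averaging.

General rates in Alexandrov spaces assume a variance inequality or a lower bound on the hugging function (Ahidar-Coutrix et al., 2020; Le Gouic et al., 2023). Classical central limit theorems for means and cluster centers assume a finite-dimensional parameter and a nondegenerate Hessian (Pollard, 1982; Bhattacharya and Patrangenaru, 2005). How often means are unique in other spaces is studied by Arnaudon and Miclo (2014) and Huckemann and Lytchak (2026). Inference for diagrams usually passes through a linear embedding, as in Bagchi et al. (2026).

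**Contributions.** We prove the following for diagrams with boundedly many points in a bounded region and an expected diagram of bounded density.

- If the density is bounded below along a piece of the diagonal, *every* Fréchet mean has of order $\tau^{-3/5}$ points farther than $\tau$ from the diagonal (Theorem 3). The mean is therefore an infinite-dimensional parameter, and the quadratic variance inequality always fails.

- For almost every population, flatness is unnecessary (Theorem 6). The mean is unique, and the expected excess of the Fréchet function is $O(1/B)$. The truncated empirical mean has mean squared error $O(1/B)$ and a nondegenerate Gaussian limit.

- For the same populations, truncation is necessary. The mean squared error of the whole empirical mean is $O(B^{-1/4})$, but $B$ times its squared error tends to infinity in probability.

- For Vietoris–Rips diagrams sampled from *any* compactly supported density with a Lipschitz square root, the squared error is at least of order $B^{-7/10}$ (Theorem 15).

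Differentiating a convex value function almost everywhere is a familiar route to generic nondegeneracy in finite dimensions. Here it controls only finitely many coordinates at a time, and the main task is to show that the infinitely many remaining points do not disturb them. We do this by reducing matching problems to convex functions of two variables, and then applying a maximal inequality that does not depend on the dimension.

Section 2 fixes notation and derives optimality conditions. Section 3 proves the 3/5 law. Section 4 treats almost every population, and Section 5 treats Vietoris–Rips diagrams. Section 6 discusses limitations and open questions.

## 2 Background: Persistence Diagrams, Populations, and Fréchet Means

### 2.1 Persistence Diagrams and Matchings

A persistence diagram is a locally finite multiset in $\{(b,d):b<d\}$, together with the points of the diagonal, each with infinite multiplicity. We use the rotated coordinates $((b+d)/\sqrt2,(d-b)/\sqrt2)$ and call the second one the *height*. Points of a candidate mean $D$ are written $x=(s,a)$, and points of an observed diagram $Y$ are written $y=(t,h)$. Only off-diagonal points are counted in $\#D$. The empty diagram is $D_\emptyset$, and the *truncation* $D^\tau$ keeps the points of height greater than $\tau$.

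Let $\mathcal S_2$ be the space of diagrams with $\|D\|^2:=\sum_{x\in D}a^2<\infty$. It carries the distance $\mathrm W_2^2(D,Y)=\inf_\phi\sum_x\|x-\phi(x)\|^2$, where $\phi$ ranges over bijections. Define the *gain*
$$g(x,y)=2ah-(t-s)^2=a^2+h^2-\|x-y\|^2 .$$
A *matching* assigns distinct points $x(y)$ of $D$, possibly diagonal ones, to the off-diagonal points $y$ of $Y$. Then
$$\mathrm W_2^2(D,Y)=\|D\|^2+\|Y\|^2-\Gamma_D(Y),\qquad \Gamma_D(Y):=\sup_{\text{matchings}}\sum_{y\in Y}g(x(y),y).\tag{1}$$
If $\#Y=m$, only the $m$ points of largest gain for each $y$ are needed, so the supremum is attained. The diagonal always offers gain zero. Hence every pair in an optimal matching satisfies
$$|t-s|\le\sqrt{2ah}.\tag{2}$$

### 2.2 Populations and their Fréchet Means

Fix $N\ge1$ and put $S=[0,1]^2$. Any bounded region can be moved into $S$ by a dilation and a translation along the diagonal.

**Definition 1.** A *population* is the law $\rho$ of a random diagram $Y$ with at most $N$ points, all in $S$. Its *expected diagram* is the measure $A\mapsto\mathbb E\,\#(Y\cap A)$. Let $\mathcal P$ be the convex set of populations whose expected diagram has a bounded density. We call $\rho\in\mathcal P$ *noisy* if this density is bounded below by a positive constant on some nondegenerate rectangle $I\times(0,h_0]$.

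A *Fréchet mean* minimizes $F(D)=\mathbb E\,\mathrm W_2^2(D,Y)$ over $\mathcal S_2$. Equivalently, it maximizes
$$J(D)=\mathbb E\,\Gamma_D(Y)-\|D\|^2 .$$
We write $\rho_B$ for the empirical measure of $B$ independent draws $Y_1,\dots,Y_B$, and $\bar D_B$ for any measurable choice of a Fréchet mean of $\rho_B$. Positive constants $c,C$ may depend on $N$ and $\rho$ and may change between occurrences.

Let $\mathcal K$ be the set of diagrams in $S$ whose heights sum to at most $N$. Such a diagram has at most $N/\tau$ points above height $\tau$, and the other points contribute at most $N\tau$ to $\|D\|^2$. So $\mathcal K$ is totally bounded. It is also complete, hence compact.

Given $D=\{x_j=(s_j,a_j)\}$, choose an optimal matching with $Y$ measurably. Let $A_j$ be the event that $x_j$ is used, and put $p_j=\mathbb P(A_j)$. Let $y_j=(t_j,h_j)$ be the partner of $x_j$, with $h_j=0$ off $A_j$. For $y\in Y$ define
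$$\pi(y)=\Gamma_D(Y)-\Gamma_D(Y\setminus\{y\}),\qquad\text{so that}\quad 0\le\pi(y)\le g(x(y),y).$$
The first-order conditions and the uniqueness of matchings below extend those of Turner et al. (2014).

**Lemma 2.** *Every population has a Fréchet mean. Every Fréchet mean $D_\star=\{x_j\}$ lies in $\mathcal K$ and has the following properties.*

*(i) $a_j=\mathbb Eh_j$ and $s_j=\mathbb E[t_j\mid A_j]$. Moving $x_j$ by $(v_1,v_2)$ increases $F$ by at most $p_jv_1^2+v_2^2$.*

*(ii) $\mathbb E\sum_{y\in Y}(2ah-\pi(y))_+^{3/2}\le4Na^2$ for all $0<a\le1$.*

*(iii) Almost surely, the optimal matching uses no diagonal point, is unique up to permuting equal points of $Y$, and beats all other matchings by a positive margin.*

*Proof.* For any $D$ we have $J(D)=\sum_j(\mathbb E[g(x_j,y_j);A_j]-a_j^2)$. If we move the points and keep the matchings, this sum is a lower bound for the new value of $J$. Its $j$th term is a quadratic, maximized at the point described in (i), or by deleting $x_j$ if $p_j=0$. At that point the term equals
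$$a_j^2-\mathbb E[(t_j-s_j)^2;A_j].\tag{3}$$
The maximizing points form a diagram in $\mathcal K$. Compactness now gives existence, and a Fréchet mean must be unchanged by this step. This proves (i).

Adding a point $x=(s,a)$ increases $\Gamma_{D_\star}(Y)$ by at least $\max_y(g(x,y)-\pi(y))_+$. By optimality,
$$\mathbb E\sum_{y}\big(2ah-\pi(y)-(t-s)^2\big)_+\le Na^2 .$$
Integrate over $s\in[-2,3]$ and use $\int(r-u^2)_+\,du=\frac43r_+^{3/2}$ to get (ii).

Dividing (ii) by $a^{3/2}$ and letting $a\to0$ shows that almost surely $\pi(y)>0$ for all $y\in Y$. A matching that sends some $y$ to a point of height below $\pi(y)/4$ has total gain at most $\Gamma_{D_\star}(Y)-\pi(y)/2$. Only finitely many other matchings exist, so it remains to prove uniqueness.

As a function of $x_j$ alone, $\Gamma_{D_\star}(Y)$ is a maximum of at most $N+1$ smooth functions, one for each choice of partner. Their gradients are $2(t-s_j,h)$ for the partner $(t,h)$ and $0$ for no partner. The sum of the one-sided derivatives in the four coordinate directions is therefore nonnegative, and it is positive if two different choices are optimal. By dominated convergence and maximality of $J$, its expectation is at most zero. This proves (iii). ∎

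## 3 The Fréchet Mean Near the Diagonal

Cao and Monod (2022a) observe, using the Hilbert subcone, that a mean has at least as many points as each diagram in the support. Lemma 2(ii) is a quantitative form of this observation. By (2), a point of the mean can serve only a narrow window of low points, so many points are needed.

**Theorem 3.** *Let $D_\star$ be any Fréchet mean of $\rho\in\mathcal P$.*

*(i) For every interval $I$ and $0<\alpha\le1$, at most $C(1+|I|\alpha^{-3/5})$ points of $D_\star$ lie in $I\times[\alpha,2\alpha]$.*

*(ii) If $\rho$ is noisy, then for all sufficiently small $\tau>0$,*
$$c\,\tau^{-3/5}\le\#D_\star^\tau\le C\,\tau^{-3/5}.$$

*Proof.* By (2) and the density bound,
$$\mathbb P(A_j,\ h_j\le H)\le Ca_j^{1/2}H^{3/2}.\tag{4}$$
Also $\mathbb P(h_j>H)\le a_j/H$. Taking $H=a_j^{1/5}$ gives
$$p_j\le Ca_j^{4/5}.\tag{5}$$

Suppose that $8N$ points lie in $I\times[\alpha,2\alpha]$. At most $N$ of the $h_j$ are nonzero at once. Summing over ordered pairs of these points,
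$$\sum_{i\ne j}\mathbb E\min(h_i,h_j)\le(N-1)\sum_ia_i\le16N(N-1)\alpha .$$
So some pair has $\mathbb E\min(h_i,h_j)\le\alpha/4$. Replace $x_i$ and $x_j$ by the single point $(s_i,a')$, where
$$a'=\mathbb E\max(h_i,h_j)\ge a_i+a_j-\alpha/4,$$
and match it to the higher of their partners. By (3) and Lemma 2(i), $J$ increases by at least
$$a'^2-a_i^2-a_j^2-p_j(s_i-s_j)^2\ \ge\ \alpha^2-C\alpha^{4/5}|I|^2 .$$
Optimality forces $|I|\ge c\alpha^{3/5}$. Subdividing a general interval proves (i). Summing over dyadic $\alpha$ gives the upper bound in (ii), and also
$$\sum_{a_j>\tau}a_j^{1/2}\le C\tau^{-1/10}.\tag{6}$$

For the lower bound, put $H=K\tau^{1/5}$ with $K$ a large constant. For small $\tau$, the expected number of points of $Y$ in the strip $H\le h\le2H$ is at least $c_0H$, where $c_0>0$ depends only on $\rho$. If such a point has a partner of height at most $\tau$, then $\pi(y)\le2\tau h$. By Lemma 2(ii) with $a=2\tau$, the expected number of these points is at most
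$$C\tau^{1/2}H^{-3/2}=CK^{-5/2}H .$$
Fix $K$ so that this is at most $c_0H/3$.

Let $m_j=\mathbb P(H\le h_j\le2H)$. By (4) and (6), $\sum_{a_j>L\tau}m_j\le CK^{1/2}L^{-1/10}H$. Fix $L$ so that this too is at most $c_0H/3$. Then
$$\sum_{\tau<a_j\le L\tau}m_j\ge c_0H/3 .\tag{7}$$
By (4), each term is at most $C\tau^{4/5}$. So there are at least $c\tau^{-3/5}$ terms. ∎

**Remark 4.** Move $x_j$ a short distance parallel to the diagonal to obtain $D$. Lemma 2(i) gives $F(D)-F(D_\star)\le p_j\mathrm W_2^2(D,D_\star)$. For a noisy population, $\inf_jp_j=0$ by Theorem 3 and (5). So no quadratic variance inequality holds, and the positive lower bound on the hugging function assumed by Le Gouic et al. (2023) fails for every noisy population.

## 4 Uniqueness and Convergence for Almost Every Population

We use the following convex analogue of prevalence (Hunt et al., 1992; Anderson and Zame, 2001).

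**Definition 5.** A property holds for *almost every* $\rho\in\mathcal P$ if there is a random element $R$ of $\mathcal P$, taking values in a set that is compact in total variation, such that for every $\rho_0\in\mathcal P$ and every $\varepsilon\in(0,1]$, the population $(1-\varepsilon)\rho_0+\varepsilon R$ has the property almost surely.

The perturbation $R$ does not depend on $\rho_0$ or $\varepsilon$. If two measurable properties hold for almost every population, so does their conjunction: use the average of independent copies of their perturbations.

**Theorem 6.** *Almost every $\rho\in\mathcal P$ has the following properties.*

*(i) The Fréchet mean $D_\star$ is unique, it has no multiple points, and $\#D_\star^\tau\asymp\tau^{-3/5}$ as $\tau\to0$.*

*(ii) For all $B\ge 1$, $\ \mathbb E[F(\bar D_B)-F(D_\star)]\le C/B$.*

*(iii) If $\tau>0$ is not the height of a point of $D_\star$, then for all $B\ge1$,*
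$$\mathbb E\,\mathrm W_2^2(\bar D_B^\tau,D_\star^\tau)\le C_\tau/B .$$

*(iv) For such $\tau$, with probability tending to one, $\bar D_B^\tau$ and $D_\star^\tau$ have the same number $n$ of points. When these are paired by proximity, $\sqrt B(\bar D_B^\tau-D_\star^\tau)$ converges in law to a nondegenerate centered Gaussian vector in $\mathbb R^{2n}$.*

*(v) Without truncation, $\mathbb E\,\mathrm W_2^2(\bar D_B,D_\star)\le CB^{-1/4}$, but $B\,\mathrm W_2^2(\bar D_B,D_\star)\to\infty$ in probability.*

The proof occupies the rest of this section.

### 4.1 Reduction to Functions on the Plane

For $D\in\mathcal K$ and $y\in S$, let $u_1^D(y)\ge u_2^D(y)\ge\dots\ge0$ be the largest values of $g(x,y)$ over $x\in D$, with multiplicity and including the diagonal. Write $k\{y\}$ for the diagram consisting of $k$ copies of $y$. For $0\le k\le N$ put
$$U_k^D(y)=u_1^D(y)+\dots+u_k^D(y)=\Gamma_D(k\{y\}).$$
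Since $g(x,y)+t^2$ is affine in $y$, the functions $U_k^D+kt^2$ are convex. They are also uniformly bounded and uniformly Lipschitz. Hence the Hessians of the $U_k^D$ are measures of uniformly bounded mass on the interior of $S$.

These $N$ functions control all matching problems. For $Y=\{y_1,\dots,y_m\}$ and $\lambda$ in the standard simplex, put $y_\lambda=\sum_i\lambda_iy_i$. Let $\nu_Y$ be the sum, over all nonempty faces of the simplex, of the law of $y_\lambda$ when $\lambda$ is uniform on that face. The next lemma is related to the comparison of sliced and ordinary Wasserstein distances by Carrière et al. (2017). Here, however, $D$ and $D'$ may be infinite, and only their top $N$ gains are observed.

**Lemma 7.** *For $D,D'\in\mathcal K$ and every $Y$ with at most $N$ points in $S$,*
$$|\Gamma_D(Y)-\Gamma_{D'}(Y)|\le C_N\int\max_{k\le N}|u_k^D-u_k^{D'}|\,d\nu_Y .$$

*Proof.* Let $m=\#Y\ge1$. Write $\delta(y)$ for the integrand, and take any $\delta_0>2\int\delta\,d\nu_Y$. On each face, $\delta(y_\lambda)\le\delta_0$ with probability greater than $1/2$. In particular $\delta(y_i)\le\delta_0$ for all $i$.

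*Step 1: duality.* Let $E\subset D'$ be a finite multiset containing $m$ points of largest gain for each $y_i$. For $\omega\in\mathbb R^m$, put $z_i(x)=g(x,y_i)-\omega_i$ and $z^*(x)=\max_iz_i(x)$. Duality for the assignment problem gives
$$\Gamma_{D'}(Y)=\min_\omega\Big\{\sum_i\omega_i+\sum_{x\in E}z^*(x)_+\Big\}.$$
While at least $m$ terms of the last sum are positive, raising all $\omega_i$ equally does not increase the objective. So we may fix a minimizer with fewer than $m$ positive terms. Then $u_m^{D'}(y_i)\le\omega_i$ for each $i$, and $z^*\le0$ on $D'\setminus E$.

Put $T'=\{x\in D':z^*(x)>0\}$ and $T=\{x\in D:z^*(x)>\delta_0\}$. We have $|T'|<m$. Since $u_m^D(y_i)\le\omega_i+\delta_0$, we also have $|T|\le m(m-1)$.

*Step 2: a gap in scales.* Let $K\ge5$ be a constant depending only on $N$, chosen in Step 3. By the pigeonhole principle there is $r\in[\delta_0,C_N\delta_0]$ such that none of the numbers $|z_i(x)|$ and $|z_i(x)-z_i(x')|$, for $x,x'\in T\sqcup T'$, lies in $(r,Kr]$.

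Put $I(x)=\{i:z_i(x)>r\}$. On $T\sqcup T'$, write $x\preceq x'$ if $|z_i(x)-z_i(x')|\le r$ for all $i\in I(x)$. Because of the gap, $x\preceq x'$ implies $I(x)\subset I(x')$, and $\preceq$ is transitive. Call two points equivalent if each precedes the other. Equivalent points with $I\neq\emptyset$ have values of $z^*$ within $r$ of each other.

*Step 3: counting.* We claim that if $I(x)\ne\emptyset$, then $\{x':x'\succeq x\}$ has equally many elements in $T$ and in $T'$.

Take $\lambda$ uniform on the face $I(x)$. If $x'\not\succeq x$, the affine function $\lambda\cdot(z(x')-z(x))$ exceeds $Kr$ in absolute value at some vertex. For $K$ large, it therefore lies in $[-3r,3r]$ with probability less than $1/(2N^2)$. Fix $\lambda$ that avoids all these events and has $\delta(y_\lambda)\le\delta_0$.

Let $v=\lambda\cdot z(x)>5r$. The value of $\lambda\cdot z$ is within $r$ of $v$ at points $x'\succeq x$. At every other point of $D$ or $D'$ it is more than $3r$ from $v$, since it is at most $r$ outside $T\sqcup T'$.

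Now $\lambda\cdot z$ and $g(\cdot,y_\lambda)$ differ by a constant. So for $k\le m$, the $k$th largest values of $\lambda\cdot z$ on $D$ and on $D'$ differ by at most $r$. The $m$th largest value is at most $0$ on $D'$, hence at most $r$ on $D$. Each $x'\succeq x$ thus has rank less than $m$ in its own diagram. The point of the same rank in the other diagram has value within $2r$ of $v$, so it also satisfies $\succeq x$. This proves the claim.

By downward induction in the order, each equivalence class with $I\ne\emptyset$ has equally many elements in $T$ and $T'$. Points of $D$ outside these classes have $z^*\le r$. Therefore, for any distinct $x_1,\dots,x_m\in D$,
$$\sum_ig(x_i,y_i)\le\sum_i\omega_i+\sum_iz^*(x_i)\le\sum_i\omega_i+\sum_{x\in T'}z^*(x)+2mr=\Gamma_{D'}(Y)+2mr .$$
Exchange $D$ and $D'$, and let $\delta_0$ decrease to $2\int\delta\,d\nu_Y$. ∎

We expand the $U_k^D$ in the piecewise affine orthonormal basis of $L^2(S)$ (Alpert, 1993). Level $0$ is a basis of the affine functions. Level $\ell\ge1$ has nine functions for each dyadic square of side $2^{1-\ell}$. They are supported on that square, affine on its four children, and orthogonal to affine functions.

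Let $\Lambda_\ell$ index the pairs $\alpha=(k_\alpha,e_\alpha)$, where $1\le k_\alpha\le N$ and $e_\alpha$ is a basis function of level $\ell$, with square $Q_\alpha$. Then $|\Lambda_\ell|\le C4^\ell$ and $|e_\alpha|\le C2^\ell\mathbf 1_{Q_\alpha}$. Define
$$\gamma_\alpha(D)=2^\ell\int_SU_{k_\alpha}^De_\alpha,\qquad\gamma_\ell=(\gamma_\alpha)_{\alpha\in\Lambda_\ell}.$$
We take the dyadic squares of each size to partition $S$. The expansion of a continuous function then converges uniformly, level by level. Throughout, the $\zeta_\ell$ are independent standard Gaussian vectors in $\mathbb R^{\Lambda_\ell}$.

**Lemma 8.** $w_\ell:=\mathbb E\sup_{D\in\mathcal K}|\langle\zeta_\ell,\gamma_\ell(D)\rangle|\le C2^{-\ell/12}$.

*Proof.* For $\ell\ge1$, orthogonality to affine functions and the Poincaré inequality bound $|\gamma_\alpha(D)|$ by $C$ times the Hessian mass of $U^D_{k_\alpha}$ in the interior of $Q_\alpha$. So $\|\gamma_\ell(D)\|_1\le C$. The Lipschitz bound gives $\|\gamma_\ell(D)\|_\infty\le C2^{-\ell}$. Both bounds are trivial for $\ell=0$. Since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$,
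$$\|\gamma_\ell(D)\|_2^2\le C2^{-\ell},\qquad\|\gamma_\ell(D)-\gamma_\ell(D')\|_2^2\le C\max_k\|U_k^D-U_k^{D'}\|_\infty .\tag{8}$$

Next we discretize $\mathcal K$. The function $g(x,y)_+$ is $2$-Lipschitz in $a$ and $2\sqrt{2a}$-Lipschitz in $s$. Given $\delta<1$, round all heights down to multiples of $\delta$. For the at most $N\delta^{-4/5}$ points of height at least $\delta^{4/5}$, round $s$ to a multiple of $\delta$. For the others, round $s$ to a multiple of $\delta^{3/5}$. Each $U_k^D$ changes by at most $C\delta$.

The low points now have at most $C\delta^{-4/5}$ possible locations, and multiplicities above $N$ are irrelevant. So the logarithm of the number of outcomes is at most $C\delta^{-4/5}\log(2/\delta)\le C\delta^{-5/6}$.

By (8), the set $\gamma_\ell(\mathcal K)$ has Euclidean metric entropy at most $Cr^{-5/3}$ at radius $r$, and diameter at most $C2^{-\ell/2}$. It contains $0=\gamma_\ell(D_\emptyset)$. Dudley's entropy bound (Adler and Taylor, 2007, Theorem 1.3.3) gives
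$$w_\ell\le C\int_0^{C2^{-\ell/2}}r^{-5/6}\,dr\le C2^{-\ell/12}.\qquad∎$$

### 4.2 Regular Populations

Given a population with a Fréchet mean $D_\star$, put
$$\mathcal E(D)=F(D)-F(D_\star),\qquad\psi(D)=\gamma(D)-\gamma(D_\star).$$
For a finitely supported vector $v=(v_\alpha)$, put
$$M(v)=\max_{D\in\mathcal K}\{\langle v,\psi(D)\rangle-\mathcal E(D)\}\ge0,\qquad\Phi_\ell(\eta)=\mathbb E\,M(\eta\zeta_\ell).$$
Note that $\Phi_\ell(\eta)\le\eta w_\ell$. Let $R_0$ be the law of the diagram that is $D_\emptyset$ with probability $1/2$, and otherwise is $k\{y\}$ with $(k,y)$ uniform on $\{1,\dots,N\}\times S$.

**Definition 9.** A population $\rho\in\mathcal P$ is *regular* if, for some Fréchet mean $D_\star$,

(a) $\rho\ge cR_0$;

(b) $\Phi_\ell(\eta)\le C\eta^2\,4^\ell\,2^{-\ell/13}$ for all $\ell\ge0$ and $\eta>0$;

(c) there is a positive semidefinite symmetric bilinear form $q$ on finitely supported vectors such that $M(v)=\frac12q(v,v)+o(\|v\|^2)$ as $v\to0$ in each finite-dimensional coordinate subspace.

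**Proposition 10.** *Almost every $\rho\in\mathcal P$ is regular.*

*Proof.* Let $Z=(Z_\alpha)$ be independent standard Gaussian variables. The event
$$\mathcal Z=\{|Z_\alpha|\le\ell+1\text{ for all }\ell\text{ and all }\alpha\in\Lambda_\ell\}$$
has positive probability. For a small absolute constant $\kappa>0$, the functions
$$\xi_k=\kappa\sum_\ell(\ell+1)^{-3}2^{-\ell}\sum_{\alpha\in\Lambda_\ell,\ k_\alpha=k}Z_\alpha e_\alpha$$
satisfy $|\xi_k|\le1/2$ on $\mathcal Z$. Condition on $\mathcal Z$. Let $R$ give $k\{y\}$ the density $(1+\xi_k(y))/(2N)$, and put the remaining mass on $D_\emptyset$. Then $R\in\mathcal P$ and $R\ge R_0/2$, which gives (a). The range of $R$ is compact, since $R$ is continuous on the compact product $\mathcal Z$.

For $\rho=(1-\varepsilon)\rho_0+\varepsilon R$ we have
$$J(D)=J_0(D)+\sum_\ell\sigma_\ell\langle Z_\ell,\gamma_\ell(D)\rangle,\qquad\sigma_\ell=\frac{\varepsilon\kappa}{2N}(\ell+1)^{-3}4^{-\ell},$$
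where $J_0$ does not depend on $Z$. By Lemma 8, this formula defines a continuous function on $\mathcal K$ almost surely, even without conditioning. Its maximum $V(Z)$ is integrable and convex. Define $M$ and $\Phi_\ell$ as before, using any maximizer $D_\star$ and $\mathcal E=V-J$. It suffices to prove that (b) and (c) hold almost surely for unconditioned $Z$.

We have
$$M(v)=V\big(Z+(v_\ell/\sigma_\ell)_\ell\big)-V(Z)-\langle v,\gamma(D_\star)\rangle .\tag{9}$$
By Alexandrov's theorem, a convex function on a Euclidean space has a second-order Taylor expansion almost everywhere (Evans and Gariepy, 1992, Section 6.4). Apply this to the first $L$ levels of $Z$, for each $L$, and use Fubini's theorem. The expansion of $M$ has no linear term, because $M\ge0=M(0)$. This proves (c).

For (b), fix $\ell$, and write $\sigma=\sigma_\ell$ and $G=\sup_{D\in\mathcal K}|\langle Z_\ell,\gamma_\ell(D)\rangle|$. Let $T_r$ be the Ornstein–Uhlenbeck semigroup in $Z_\ell$. It replaces $Z_\ell$ by $e^{-r}Z_\ell+\theta\zeta_\ell$, where $\theta^2=1-e^{-2r}$, and averages over $\zeta_\ell$. Dropping the factor $e^{-r}$ changes $V$ by at most $r\sigma G$. So (9) gives
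$$|\Phi_\ell(\sigma\theta)-(T_rV-V)|\le r\sigma G .\tag{10}$$
In particular $T_rV-V\ge-r\sigma G$. Since $T_rV-V$ has mean zero, $\|T_rV-V\|_{L^1}\le2r\sigma w_\ell$.

Hopf's maximal ergodic inequality (Garsia, 1965) states that a Markov operator $T$ preserving a probability measure satisfies
$$\mathbb P\Big(\sup_n\frac1n\sum_{i<n}T^if>\lambda\Big)\le\frac{\|f\|_{L^1}}{\lambda}.$$
Apply it to $T=T_{r_0}$ and $f=(T_{r_0}V-V)/r_0$. The averages telescope to $(T_{nr_0}V-V)/(nr_0)$. Letting $r_0=2^{-i}\to0$ gives
$$\mathbb P\Big(\sup_{r\text{ dyadic rational}}\frac{T_rV-V}{r}>\lambda\Big)\le\frac{2\sigma w_\ell}{\lambda}.$$
For $\theta\le1/2$ we have $r\le\theta^2$. So (10), continuity of $\Phi_\ell$, and Markov's inequality for $G$ yield
$$\mathbb P\Big(\sup_{0<\theta\le1/2}\frac{\Phi_\ell(\sigma\theta)}{\theta^2}>2\lambda\Big)\le\frac{3\sigma w_\ell}{\lambda}.$$
For $\theta\ge1/2$ we have $\Phi_\ell(\sigma\theta)\le2\theta^2\sigma w_\ell$.

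Thus each $\sup_\eta\Phi_\ell(\eta)/\eta^2$ is finite almost surely. Taking $\lambda=(\ell+1)^2\sigma w_\ell$, the Borel–Cantelli lemma bounds it by $2(\ell+1)^2w_\ell/\sigma_\ell$ for all large $\ell$. Lemma 8 now gives (b). ∎

For the rest of this section, $\rho$ is a fixed regular population.

### 4.3 Uniqueness and Growth of the Fréchet Function

Let $\mathcal C_{jk}$ be the set of $y\in S$ at which $g(x_j,y)>0$, exactly $k-1$ points of $D_\star$ have larger gain, and no point at another location has equal gain. It is relatively open in $S$. Put $\mathcal C_j=\bigcup_{k\le N}\mathcal C_{jk}$.

If an optimal matching pairs $y$ with $x_j$, fewer than $N$ points have larger gain at $y$, since otherwise one of them would be unused. Ties and zero gains occur only on countably many lines and parabolas. So $y_j\in\mathcal C_j$ almost surely on $A_j$, and
$$a_j=\mathbb Eh_j\le C\int_{\mathcal C_j}h\,dy .\tag{11}$$

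**Proposition 11.** *The diagram $D_\star$ has no multiple points. For all $D\in\mathcal K$ and $\ell\ge0$,*
$$\|\psi_\ell(D)\|_2^2\le C4^\ell2^{-\ell/13}\,\mathcal E(D),\qquad\mathrm W_2^2(D,D_\star)\le C\,\mathcal E(D)^{1/4}.\tag{12}$$
*In particular, $D_\star$ is the only Fréchet mean.*

*Proof.* We first show that, for some $c_1\in(0,1]$,
$$\|x_i-x_j\|\ge c_1a_i\qquad(i\ne j).\tag{13}$$
Move $x_j$ onto $x_i$, which lowers $J$ by at most $\|x_i-x_j\|^2$. Then change the heights of the two copies to $a_i\pm\eta$, where $0<\eta\le a_i$. This second move adds $2\eta^2$ to $\|D\|^2$. It decreases no $\Gamma_D(Y)$, because $\Gamma_D(Y)$ is convex and even in $\eta$.

For each $y\in\mathcal C_i$ there is $k\le N$ such that an optimal matching of $k\{y\}$ uses exactly one of the two copies. For this diagram, the second move increases $\Gamma_D$ by at least $2\eta h$. By (a) and (11), it therefore increases $J$ by at least $c\eta a_i-2\eta^2$. Taking $\eta$ to be a small multiple of $a_i$ proves (13).

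Next, $M(\eta\zeta_\ell)\ge\eta\langle\zeta_\ell,\psi_\ell(D)\rangle_+-\mathcal E(D)$. Taking expectations gives
$$\eta\|\psi_\ell(D)\|_2/\sqrt{2\pi}\le\mathcal E(D)+\Phi_\ell(\eta).$$
Use (b) and optimize over $\eta$ to obtain the first inequality in (12).

Put $f_k=U_k^D-U_k^{D_\star}$ and $\mathcal E=\mathcal E(D)$. By Parseval's identity,
$$\sum_k\|f_k\|_{L^2}^2=\sum_\ell4^{-\ell}\|\psi_\ell(D)\|_2^2\le C\mathcal E .$$
The $f_k$ are uniformly bounded and Lipschitz on a square, so $\|f_k\|_\infty\le C\|f_k\|_{L^2}^{1/2}$. Their Hessians have bounded mass, so interpolation gives $\|\nabla f_k\|_{L^1}\le C(r^{-1}\|f_k\|_{L^1}+r)$ for $0<r\le1$. Since $\mathcal E$ is bounded on $\mathcal K$,
$$\|f_k\|_\infty+\|\nabla f_k\|_{L^1}\le C\mathcal E^{1/4}.$$
Lemma 7 now gives
$$\|D\|^2-\|D_\star\|^2=\mathcal E+\mathbb E[\Gamma_D(Y)-\Gamma_{D_\star}(Y)]\le C\mathcal E^{1/4}.$$

Let $d_j\le a_j$ be the distance from $x_j$ to $D$, diagonal included. At almost every $y$, the gradient of $u_k^D+t^2$ is $2x$ for some $x\in D$. On $\mathcal C_{jk}$, the gradient of $u_k^{D_\star}+t^2$ is $2x_j$. Thus $\|\nabla(f_k-f_{k-1})\|\ge2d_j$ almost everywhere on $\mathcal C_{jk}$. For fixed $k$ these sets are disjoint, by (13). So (11) gives
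$$\sum_ja_jd_j\le C\mathcal E^{1/4}.$$

Match each $x_j$ with $d_j<c_1a_j/2$ to a nearest point of $D$. These points are distinct by (13), and the gain is at least $2a_j^2-3a_jd_j$. Match the other $x_j$ to the diagonal, with gain $0\ge2a_j^2-(4/c_1)a_jd_j$. By (1),
$$\mathrm W_2^2(D,D_\star)\le\|D\|^2-\|D_\star\|^2+C\sum_ja_jd_j\le C\mathcal E^{1/4}.\qquad∎$$

For fixed $j$ and $D$ sufficiently close to $D_\star$, exactly one point of $D$ is near $x_j$. Call it $x_j(D)$.

**Lemma 12.** *For each $j$ there are finitely supported vectors $\beta_j^0,\beta_j^1,\beta_j^2$ such that, for all $D\in\mathcal K$ sufficiently close to $D_\star$,*
$$x_j(D)-x_j=\big(\langle\beta_j^1,\psi(D)\rangle,\langle\beta_j^2,\psi(D)\rangle\big).\tag{14}$$
*Put $\beta_j(y)=\beta_j^0+2t\beta_j^1+2h\beta_j^2$, and let $\beta(Y)=\sum_j\mathbf 1_{A_j}\beta_j(y_j)$. For $\rho$-almost every $Y$, and all $D\in\mathcal K$ in a neighborhood of $D_\star$ depending on $Y$,*
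$$\Gamma_D(Y)-\Gamma_{D_\star}(Y)=\langle\beta(Y),\psi(D)\rangle .\tag{15}$$

*Proof.* By (11), some $\mathcal C_{jk}$ with $k\le N$ contains a closed dyadic square $Q$. On $Q$, the gain of $x_j$ is uniformly separated from zero and from the other gains. So for $D$ close to $D_\star$ we have $u_k^D=g(x_j(D),\cdot)$ on $Q$.

The function $g(x_j(D),\cdot)-g(x_j,\cdot)$ is affine, with gradient $2(x_j(D)-x_j)$, and it equals $f_k-f_{k-1}$ on $Q$. Its three coefficients are fixed linear combinations of the integrals of $f_k-f_{k-1}$ against $\mathbf 1_Q$, $t\mathbf 1_Q$ and $h\mathbf 1_Q$. These integrals are finite linear combinations of the $\psi_\alpha(D)$. This defines $\beta_j^0,\beta_j^1,\beta_j^2$ with
$$g(x_j(D),y)-g(x_j,y)=\langle\beta_j(y),\psi(D)\rangle\quad\text{for all }y,$$
which proves (14). By Lemma 2(iii), the optimal matching of $Y$ stays optimal under small perturbations of $D_\star$. Summing over its pairs proves (15). ∎

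### 4.4 Convergence Rates of Empirical Fréchet Means

For a measurable set $\mathcal H$ of diagrams and $0<\theta\le1$, define
$$\Xi_B(\mathcal H,\theta)=\sup_{D\in\mathcal K}\Big\{\Big|\int_{\mathcal H}(\Gamma_D-\Gamma_{D_\star})\,d(\rho_B-\rho)\Big|-\theta\,\mathcal E(D)\Big\}.$$
This is an offset empirical process in the spirit of Liang et al. (2015).

**Lemma 13.** $\displaystyle\mathbb E\,\Xi_B(\mathcal H,\theta)\le\frac{C}{\theta B}\Big(\rho(\mathcal H)+\frac1B\Big)^{1/28}$.

*Proof.* Put $v_\ell(Y)=(\nu_Y(Q_\alpha))_{\alpha\in\Lambda_\ell}$, so that $\|v_\ell(Y)\|_2\le C$. Lemma 7 and the expansion of the $U_k^D$ give
$$|\Gamma_D(Y)-\Gamma_{D'}(Y)|\le C\sum_\ell\big\langle v_\ell(Y),|\gamma_\ell(D)-\gamma_\ell(D')|\big\rangle,\tag{16}$$
with absolute values taken coordinatewise.

*Step 1: second moments.* We claim that
$$\mathbb E\langle v_\ell(Y),z\rangle^2\le C(\ell+1)^C4^{-\ell}\|z\|_2^2.\tag{17}$$
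Let $\mathfrak Mf(y)$ be the supremum of the averages of $|f|$ over rectangles that contain $y$ and have aspect ratio at most $2^{\ell+1}$, in any direction. By the theorem of Córdoba (1977), $\mathfrak M$ has norm at most $C(\ell+1)^C$ on $L^2(\mathbb R^2)$.

Put $f=\sum_\alpha|z_\alpha|\mathbf 1_{Q_\alpha}$. Define $\tilde f$ in the same way, with each $Q_\alpha$ replaced by its $2^{-\ell}$-neighborhood. Then $\|\tilde f\|_{L^2}^2\le C4^{-\ell}\|z\|_2^2$. Thickening a segment by $2^{-\ell}$ shows that the average of $f$ along any segment in $S$ starting at $y$, possibly of length zero, is at most $C\mathfrak M\tilde f(y)$.

On a face with at least two vertices, one of which is $i$, we can write $y_\lambda=(1-r)y_i+ry'$. Here $r$ is independent of $y'$ and has density at most $N$. Hence
$$|\langle v_\ell(Y),z\rangle|\le\int f\,d\nu_Y\le C\sum_{y\in Y}\mathfrak M\tilde f(y).$$
Squaring and using the bounded density of the expected diagram proves (17).

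Let $L_\ell$ be the largest eigenvalue of $B^{-1}\sum_i\mathbf 1_{\mathcal H}(Y_i)\,v_\ell(Y_i)v_\ell(Y_i)^{\mathsf T}$. Independent positive semidefinite $d\times d$ matrices $X_i$ of norm at most $K$ satisfy $\mathbb E\|\sum X_i\|\le2\|\sum\mathbb EX_i\|+K\log d$ (Tropp, 2015, Theorem 5.1.1). Therefore
$$\mathbb EL_\ell\le C(\ell+1)^C\big(\min\{\rho(\mathcal H),4^{-\ell}\}+1/B\big).\tag{18}$$

*Step 2: Gaussian comparison.* The two signs in the absolute value give two nonnegative suprema. Symmetrization and Jensen's inequality bound the expectation of each by $\mathbb E\sup_D\{X_D-\theta\mathcal E(D)\}$, where
$$X_D=\frac{\sqrt{2\pi}}{B}\sum_i\chi_i\,\mathbf 1_{\mathcal H}(Y_i)\,(\Gamma_D-\Gamma_{D_\star})(Y_i)$$
and the $\chi_i$ are independent standard Gaussian variables.

Condition on the sample. By (16) and the Cauchy–Schwarz inequality,
$$\mathbb E_\chi(X_D-X_{D'})^2\le\sum_\ell\eta_\ell^2\,\|\psi_\ell(D)-\psi_\ell(D')\|_2^2,\qquad\eta_\ell^2=\frac{C(\ell+1)^2L_\ell}{B}.$$
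Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum (the Sudakov–Fernique inequality; Adler and Taylor, 2007, Theorem 2.2.3). So we may replace $X_D$ by $\sum_\ell\eta_\ell\langle\zeta_\ell,\psi_\ell(D)\rangle$. Put $\theta_\ell=\theta/(2(\ell+1)^2)$, so that $\sum_\ell\theta_\ell\le\theta$. Then
$$\mathbb E\,\Xi_B(\mathcal H,\theta)\le2\sum_\ell\mathbb E\big[\theta_\ell\,\Phi_\ell(\eta_\ell/\theta_\ell)\big].$$
Use (b) when $4^\ell\le B$, and use $\Phi_\ell(\eta)\le\eta w_\ell$ when $4^\ell>B$. By (18) and Lemma 8, in both cases the $\ell$th term is at most
$$\frac{C}{\theta B}\,2^{-\ell/14}\min\big\{1,\ 4^\ell(\rho(\mathcal H)+1/B)\big\}.$$
Summing over $\ell$ completes the proof. ∎

*Proof of Theorem 6(i)–(iii) and the upper bound in (v).* By Proposition 10 we may assume that $\rho$ is regular. It is noisy by (a). So (i) follows from Proposition 11 and Theorem 3.

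The empirical mean lies in $\mathcal K$ by Lemma 2. Taking $\mathcal H$ to be the set of all diagrams, its optimality gives
$$\mathcal E(\bar D_B)\le\int(\Gamma_{\bar D_B}-\Gamma_{D_\star})\,d(\rho_B-\rho)\le\Xi_B(\mathcal H,\tfrac12)+\tfrac12\mathcal E(\bar D_B).$$
Lemma 13 proves (ii). The upper bound in (v) follows from (12) and Jensen's inequality.

For (iii), it suffices to show that $\mathrm W_2^2(D^\tau,D_\star^\tau)\le C_\tau\mathcal E(D)$ on $\mathcal K$. In a neighborhood of $D_\star$ we have $D^\tau=\{x_j(D):a_j>\tau\}$, so the bound follows from (14) and (12). Outside this neighborhood, $\mathcal E$ is bounded below by (12), while the left side is at most $2N$. ∎

### 4.5 The Central Limit Theorem and the Necessity of Truncation

**Proposition 14.** *For every finitely supported $u$, the function $\phi_u(Y)=q(u,\beta(Y))$ lies in $L^2(\rho)$, and*
$$\langle u,\psi(\bar D_B)\rangle=\int\phi_u\,d(\rho_B-\rho)+o_P(B^{-1/2}).$$

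*Proof.* Fix $0<\theta\le1/2$. Let $\mathcal G$ be the set of $Y$ whose optimal matching uses only $x_1,\dots,x_n$ and has margin at least $1/n$. By Lemma 2(iii), we can choose $n$ with $\rho(\mathcal G^c)\le\theta^{56}$. On $\mathcal G$, the vector $\beta(Y)$ is bounded and lies in a fixed finite-dimensional coordinate subspace. Moreover, (15) holds for all $Y\in\mathcal G$ on a common neighborhood $\mathcal U$ of $D_\star$.

Put $w=\int_{\mathcal G}\beta\,d(\rho_B-\rho)=O_P(B^{-1/2})$ and $\Xi=\Xi_B(\mathcal G^c,\theta)$. Let $J_B$ be the function $J$ of $\rho_B$. For $D\in\mathcal U$,
$$\big|J_B(D)-J_B(D_\star)-\langle w,\psi(D)\rangle+\mathcal E(D)\big|\le\theta\,\mathcal E(D)+\Xi .$$
The maximizers defining $M(w)$ and $M(w/(1+\theta))$ have $\mathcal E=O(\|w\|)$. By (12) and Theorem 6(ii), they and $\bar D_B$ lie in $\mathcal U$ with probability tending to one. We work on this event. Then $M(w)\le\Xi_B(\mathcal G,1)$. Comparing $\bar D_B$ with the second maximizer gives
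$$\langle w,\psi(\bar D_B)\rangle-(1-\theta)\mathcal E(\bar D_B)\ge(1+\theta)M\Big(\frac w{1+\theta}\Big)-2\Xi .$$
By the definition of $M$, it follows that for every finitely supported $v$,
$$\langle v,\psi(\bar D_B)\rangle\le(1-\theta)M\Big(\frac{w+v}{1-\theta}\Big)-(1+\theta)M\Big(\frac w{1+\theta}\Big)+2\Xi .$$

Take $v=\pm\sqrt{\theta/B}\,u$. By (c), the right side is at most
$$q(v,w)+2q(v,v)+3\theta\,q(w,w)+2\Xi+o_P(1/B).$$
Also $q(w,w)\le2\,\Xi_B(\mathcal G,1)+o_P(1/B)$. Multiplying by $B/\sqrt\theta$, we obtain
$$\sqrt B\,\Big|\langle u,\psi(\bar D_B)\rangle-\int_{\mathcal G}\phi_u\,d(\rho_B-\rho)\Big|\le\sqrt\theta\,X_B+o_P(1),\tag{19}$$
where $X_B=2q(u,u)+6B\,\Xi_B(\mathcal G,1)+2B\,\Xi/\theta$. By Lemma 13, $\limsup_B\mathbb EX_B$ is bounded independently of $\theta$.

The sequence $\sqrt B\langle u,\psi(\bar D_B)\rangle$ is bounded in $L^2$, by (12) and Theorem 6(ii). So (19) and the classical central limit theorem bound $\operatorname{Var}(\phi_u\mathbf 1_{\mathcal G})$ independently of $\theta$. Write this variance as half the mean squared difference of two independent copies. Fatou's lemma then gives $\phi_u\in L^2(\rho)$. Hence $\phi_u\mathbf 1_{\mathcal G^c}\to0$ in $L^2(\rho)$ as $\theta\to0$, and (19) proves the expansion. ∎

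*Proof of Theorem 6(iv) and the rest of (v).* The Gaussian limit follows from (14) and Proposition 14. We now bound its covariance from below.

For almost every $y\in\mathcal C_{jk}$ with $k\le N$, we have $\beta(k\{y\})-\beta((k-1)\{y\})=\beta_j(y)$. By (a),
$$\operatorname{Var}\phi_u\ge c\int_{\mathcal C_{jk}}q(u,\beta_j(y))^2\,dy .\tag{20}$$

Let $u=\sum_j(v_j^1\beta_j^1+v_j^2\beta_j^2)$ be a finite sum. Small moves of one point keep $D_\star$ in $\mathcal K$, because the expected diagram has a density, so that $x_j$ is interior to $S$ and $\sum_ja_j<N$. Test $M(ru)$ on these moves, using (14) and Lemma 2(i), and let $r\to0$. For each $j$ this gives
$$q(u,u)\ge\frac{(v_j^1)^2}{2p_j}+\frac{(v_j^2)^2}{2}.\tag{21}$$
If $\operatorname{Var}\phi_u=0$, then (20) gives $q(u,\beta_j^1)=q(u,\beta_j^2)=0$ for all $j$. So $q(u,u)=0$, and all $v_j$ vanish by (21). This proves nondegeneracy, and hence (iv).

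Now take $u=\beta_j^1$, so that $\operatorname{Var}\phi_u$ is the limiting variance of the first coordinate of $x_j(\bar D_B)$. By (21), the affine function $y\mapsto q(u,\beta_j(y))$ has slope at least $1/p_j$ in $t$. Its square therefore has integral at least $l^3/(12p_j^2)$ over any subset of length $l$ of a horizontal line.

Let $\tau$ be small, and let $H$, $L$ and $m_j$ be as in (7). For some $k\le N$, the set $\mathcal C_{jk}$ meets the strip $H\le h\le2H$ in area at least $cm_j$. By (20) and Jensen's inequality,
$$\operatorname{Var}\phi_{\beta_j^1}\ge\frac{c\,m_j^3}{H^2p_j^2}.$$
There are at most $CH^{-3}$ indices with $\tau<a_j\le L\tau$, and they satisfy $p_j\le CH^4$ by (5). By (7) and Hölder's inequality, the sum of $m_j^3$ over them is at least $cH^9$. The Gaussian limit $G_\tau$ in (iv) thus satisfies
$$\mathbb E\|G_\tau\|^2\ge c/H\ge c\,\tau^{-1/5}.$$

With probability tending to one, $\mathrm W_2^2(\bar D_B,D_\star)\ge\sum_{a_j>\tau}\|x_j(\bar D_B)-x_j\|^2$. Hence, for every $K>0$,
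$$\limsup_B\mathbb P\big(B\,\mathrm W_2^2(\bar D_B,D_\star)\le K\big)\le e\,\mathbb Ee^{-\|G_\tau\|^2/K}\le e\big(1+2\,\mathbb E\|G_\tau\|^2/K\big)^{-1/2}.$$
Letting $\tau\to0$ completes the proof. ∎

## 5 Fréchet Means of Subsampled Vietoris–Rips Diagrams

We now turn to averages of diagrams of random point clouds, the application that motivates Cao and Monod (2022a,b). In this setting the parametric rate fails by a power of $B$, with no genericity assumption.

Call an estimator *equivariant* if dilating all the observed diagrams by a common factor dilates its output by that factor. The empirical Fréchet mean is equivariant, provided that ties are broken after normalizing the scale of the sample.

**Theorem 15.** *Let $f$ be a compactly supported probability density on $\mathbb R^d$, $d\ge2$, with $\sqrt f$ Lipschitz. Let $\rho$ be the law of the degree-one Vietoris–Rips diagram of $m\ge4$ independent points with density $f$, and let $D_\star$ be any Fréchet mean of $\rho$. Then $\#D_\star^\tau\asymp\tau^{-3/5}$ as $\tau\to0$. For all large $B$, every equivariant estimator $\hat D_B$ based on $B$ independent diagrams satisfies*
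$$\mathbb P\big(\mathrm W_2^2(\hat D_B,D_\star)\ge cB^{-7/10}\big)\ge\tfrac14 .$$

*Proof.* After rescaling, $\rho$ is a population with $N=\binom m2$. The birth and death times of each point are the lengths of two distinct edges. Each of these edges has an endpoint that is not on the other. Conditionally on all the remaining sample points, the two lengths are independent and have bounded densities. So $\rho\in\mathcal P$.

To see that $\rho$ is noisy, consider the planar points
$$P_1=(0,0),\quad P_2=(1,0),\quad P_3=(\tfrac45,\tfrac35),\quad P_4=(0,\tfrac35).$$
The side $P_1P_2$ and the diagonal $P_1P_3$ have length one. The other three sides are shorter, and the other diagonal is longer. A nearby configuration with $|P_1P_2|<|P_1P_3|$ therefore has a class born at $|P_1P_2|$ that dies at $|P_1P_3|$.

Place a copy, scaled by a small $r$, in a ball on which $f$ is bounded below. Require the other $m-4$ points to be at distance more than $3r$ from it, so that they do not affect this class. Polar coordinates about $P_1$ show that the expected diagram has density bounded below near the birth–death pair $(r,r)$. Thus Theorem 3 applies.

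By Theorem 3, there is $s_0>0$ such that, for small $\tau$, at least $c\tau^{-3/5}$ points $x=(s,a)$ of $D_\star^\tau$ have $s\ge s_0$. The disc of radius $\tau/2$ about such a point misses the diagonal. By Theorem 3(i), it contains at most $C$ points of $D_\star$.

As $\theta$ ranges over $[0,\tau/8]$, the point $e^\theta x$ moves with speed at least $s_0$ and stays within $\tau/4$ of $x$. Its squared distance to $D_\star$, averaged over $\theta$, is therefore at least $c\tau^2$. Summing over $x$, we find $\theta\le\tau/8$ with
$$\Delta^2:=\mathrm W_2^2(e^\theta D_\star,D_\star)\ge c\,\tau^{7/5}.$$

Let $f_\theta$ be the density of $e^\theta X$ for $X\sim f$. The assumptions on $f$ give $\|\sqrt{f_\theta}-\sqrt f\|_{L^2}\le C\theta$. So the laws of $B$ diagrams under $f$ and under $f_\theta$ are within $C\theta\sqrt{mB}$ in total variation. Choose $\tau=cB^{-1/2}$ to make this at most $1/2$.

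Suppose that $\mathrm W_2(\hat D_B,D_\star)<\Delta/4$ with probability greater than $3/4$ under $f$. By equivariance, $\mathrm W_2(\hat D_B,e^\theta D_\star)<\Delta/2$ with probability greater than $3/4$ under $f_\theta$, and hence greater than $1/4$ under $f$. The two events are disjoint, which is a contradiction. ∎

## 6 Discussion

We have shown that noise near the diagonal makes the Fréchet mean infinite, with a counting exponent that does not depend on the population. For almost every population, each point of the mean can nevertheless be estimated at the parametric rate, with a Gaussian limit, while the whole empirical mean converges more slowly. The truncation proposed by Cao and Monod (2022a) is thus needed for the parametric rate. It can be applied after averaging, at any level outside a countable set, and it need not produce a flat grouping.

Theorem 6 has two limitations. First, it does not decide what happens for a prescribed population, or within a thin subfamily of $\mathcal P$. For the laws in Theorem 15, it applies after an arbitrarily small random contamination, and uniqueness for the uncontaminated laws remains open. Second, its constants depend on the population. Some such dependence is to be expected, since estimation is not uniform near populations with several means (Hundrieser et al., 2024).

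The exact rate for the whole diagram is also open. We have the upper bound $B^{-1/4}$ for almost every population and the lower bound $B^{-7/10}$ for smooth Vietoris–Rips models, and we do not claim that either is sharp. Formula (3) shows that finding the mean is a quantization problem with a reward for large cells. It resembles entropy-constrained quantization, where optimal codebooks can also be infinite (György et al., 2003), and methods from that subject may help to identify the exponent.
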